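# Generalization in offline RL: Symmetric pessimism can be the wrong structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic value functions that share the symmetries of the optimal solution have been argued to generalize well in offline reinforcement learning (RL). In this paper, we determine how far this principle extends. For every finite symmetry group and every non-trivial proper subgroup $B$ of training contexts, we construct an exactly symmetric contextual MDP in which *every* symmetric value target generalizes no better than a random policy. This holds at any level of pessimism and for every permutation-equivariant learner, including finite-width networks trained with Adam. Yet an ensemble of infinitely wide networks is optimal in all testing contexts when it uses the non-symmetric pessimism induced by data from two experts. For such ensembles, we compute the worst-case factor by which requiring symmetric targets increases the test error. It is exactly $1$, $|B|$ or $\infty$, depending on how the optimal actions are tied. The gap between optimal and nearly random performance also occurs for a planar two-link arm under continuous rotations. Finally, we prove that data augmentation can take infinite-width CQL from optimal to random performance.

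## 1 Introduction

An offline RL agent cannot try out the actions that are missing from its dataset, so many algorithms lower their values or avoid them (Kumar et al., 2020; Kostrikov et al., 2022). Weltevrede et al. (2026) ask how this pessimism affects transfer to unseen contexts. They study problems whose optimal value function is invariant under a group $G$, while the training contexts cover only a finite subgroup $B$. They argue that what matters is whether the pessimistic values respect this symmetry, and they recommend enforcing it through data augmentation (DA).

Their comparison is between particular symmetric and non-symmetric targets. To justify enforcing symmetry in general, one would want a stronger statement: whatever a non-symmetric target achieves, some symmetric target achieves as well. For convex losses, the analogous statement follows from Jensen's inequality (Lyle et al., 2020; Elesedy & Zaidi, 2021). The error of a greedy policy is not convex in the values, and we show that the stronger statement fails.

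Our main example has two optimal, $G$-invariant experts. Each training context is assigned one of them, and every action that its expert does not take is penalized. The amount of pessimism and the action margin are the same for all assignments. We prove that the distilled policy generalizes optimally **if and only if the pessimism is not symmetric** (Theorem 1). All other symmetric targets fail too, including the true optimal values, and changing the width, depth or loss of the network does not help.

We then identify what remains true. If optimal actions are unique, symmetrizing a target multiplies its error by at most $|B|$, and this factor is attained. If they can be tied, we classify the patterns of ties for which a finite factor exists (Theorem 2). We also give a five-dimensional example with ordinary planar rotations (Theorem 3), and carry the separation over to offline RL with DA and with a consistency loss (Theorem 4).

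## 2 Background

We consider a contextual MDP with states in $\mathbb R^d$, a finite action set $A$ and optimal values $Q^*(s)\in\mathbb R^A$. The set of optimal actions at $s$ is $A_{opt}(s)$. In zero-shot policy transfer (ZSPT; Kirk et al., 2023), the agent is trained in some contexts and evaluated in others. A function $q$ with values in $\mathbb R^A$ is *correct* at $s$ if all maximizers of $q(s)$ lie in $A_{opt}(s)$. Its greedy policy picks a maximizer uniformly at random. We write $e_a$ for the basis vector of action $a$ and $\mathbf 1$ for the all-ones vector.

**Pessimism.** A *target* is a map $y:\mathcal D_s\to\mathbb R^A$ on the finite set $\mathcal D_s$ of training states. It is *admissible* if $y\le Q^*$ and $y$ is correct on $\mathcal D_s$. Its level of pessimism $\eta_{max}$ is the largest entry of $Q^*-y$. Its margin $\delta_Q$ is the smallest gap, over $\mathcal D_s$, between the best optimal and the best suboptimal action. Q-value distillation fits a network to $y$ under the squared loss.

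**Infinitely wide networks.** All our training and testing states are unit vectors with non-negative inner products. We assume that the neural tangent kernel has the form

$$\Theta(s,s')=\kappa(\langle s,s'\rangle),\qquad \kappa(u)=\sum_{l\ge0}\kappa_lu^l, \tag{1}$$

where the $\kappa_l$ are non-negative and summable, $\kappa_0>0$, and infinitely many $\kappa_l$ are positive. We assume the same form for the covariance at initialization. This covers fully connected networks of any depth with an output bias and a non-polynomial activation such as ReLU or tanh (Daniely et al., 2016; Jacot et al., 2018).

After training to convergence, the infinite *ensemble* outputs the interpolant

$$\mathcal Iy(s)=\Theta(s,\mathcal D_s)\,\Theta(\mathcal D_s,\mathcal D_s)^{-1}y .$$

A *single network* with initial function $q_0$ outputs $\mathcal Iy+\zeta$, where $\zeta=q_0-\mathcal Iq_0$. This term is a centered Gaussian, is independent across actions, and does not depend on $y$ (Lee et al., 2019).

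**Permutation-equivariant learners.** Our main lower bound covers a larger class of methods. A *learner* $\mathcal L$ receives a multiset $\mathcal D$ of labeled training states, together with their partition into $B$-orbits. The labels may be target vectors or action–reward pairs. Averaged over its own randomness, the learner produces an action distribution $\mathcal L(\mathcal D)(\cdot\mid s)$. It is *permutation-equivariant* if

$$\mathcal L(P\mathcal D)(\cdot\mid Ps)=\mathcal L(\mathcal D)(\cdot\mid s)$$

for every permutation $P$ of the input coordinates. The class contains both infinite-width models above. It also contains fully connected networks of any size with i.i.d. first-layer weights, trained by SGD or Adam, with or without a consistency loss (Appendix A.2).

### 2.1 Generalization-through-invariance

We use the setting of Weltevrede et al. (2025; 2026).

**Definition 1 (GTI-ZSPT instance).** *Let $G$ act on $\mathbb R^d$ through an orthogonal representation $\psi$, let $B\le G$ have order $n\ge2$, and let $\bar S$ be a finite set of states. The states visited by the optimal policy are $\psi(G)\bar S$, and those visited in the training contexts are $\mathcal D_s=\psi(B)\bar S$. Moreover, $Q^*(\psi(g)s)=Q^*(s)$ for all $g\in G$ and $s\in\bar S$. We require the distribution $\nu$ of the on-policy testing states to be invariant under $B$.*

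A target or dataset is *symmetric* if all training states in the same $B$-orbit carry the same labels. The *symmetrization* of $y$ is $\bar y(s)=\frac1n\sum_{b\in B}y(\psi(b)s)$.

All our examples are *one-step* instances. In context $g\in G$, the agent starts in a uniformly random state of $\psi(g)\bar S$ and takes one action, which ends the episode. It receives $r>0$ if the action is optimal and $0$ otherwise. The training contexts are $B$, and the testing context is uniform on $G\setminus B$. Rewards and dynamics are thus exactly symmetric.

## 3 Theoretical analysis of symmetric pessimism

### 3.1 The need to break the symmetry

Our first theorem concerns the pessimism that arises when the training contexts are covered by different behavior policies.

**Theorem 1.** *Let $B$ be a non-trivial proper subgroup of a finite group $G$, and let $k\ge2$ and $r>0$. There is a one-step GTI-ZSPT instance with $2k$ actions and two deterministic, $G$-invariant optimal policies $\pi_+,\pi_-$ with the following properties. For an assignment $h:B\to\{+1,-1\}$ and $\eta>0$, define*

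$$\hat Q_h(s,a)=Q^*(s,a)-\eta\,\mathbb 1[a\ne\pi_{h(b)}(s)]\qquad\text{for } s \text{ in training context } b.$$

*(a) Every permutation-equivariant learner, given any symmetric target or dataset, has expected test return exactly $r/k$. This is the return of the uniformly random policy.*

*(b) If $h$ is not constant, then the ensemble distilled on $\hat Q_h$ is optimal in every testing context, for every $\eta>0$. A single network has this property with probability at least $1-\epsilon$ once $\eta\ge\eta_0(\epsilon)$, where $\eta_0(\epsilon)$ does not depend on $r$.*

*All the targets $\hat Q_h$ are admissible, with $\eta_{max}=\eta$ and $\delta_Q=r+\eta$. The target $\hat Q_h$ is symmetric exactly when $h$ is constant.*

*Proof sketch.* The states fall into $k$ classes, each with its own two optimal actions. The training states are orthonormal. A testing state overlaps with $n$ training states from each class, and these neighbors all lie in different $B$-orbits. The set of orbits that it meets does not depend on its class. Symmetric labels reveal only orbits, so a coordinate permutation that fixes the data moves the testing state into any other class. This gives (a).

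For (b), the network acts as if each neighbor voted for the action of its expert. The neighbors from the true class all belong to one context, so they agree. The neighbors from each wrong class belong to $n$ different contexts, so their vote splits whenever both experts occur. The full proof is in Appendices B.1 and B.2. ∎

The successful target needs no knowledge of the testing contexts. Assigning the experts by independent coin flips produces one with probability $1-2^{1-n}$.

Part (a) also shows that Theorem 1 of Weltevrede et al. (2026) cannot hold as stated. That theorem asserts optimal transfer for every admissible symmetric target whose margin exceeds a threshold independent of the target. Constant $h$ and large $\eta$ exceed any such threshold. The last step of their proof bounds $\|\hat Q\|_\infty$ by $\|Q^*\|_\infty$, which does not follow from $\hat Q\le Q^*$. On our instance, no symmetric target can satisfy any valid replacement of the condition.

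### 3.2 The exact price of symmetry

Theorem 1 uses tied optimal actions. To determine their role, define the error of a target by

$$\operatorname{err}(y)=\nu\{s:\mathcal Iy\text{ is not correct at }s\}.$$

**Definition 2 (Price of symmetry).** *Fix $B\le G$ and the kernel, and let $\mathcal F$ be a non-empty family of non-empty subsets of $A$. Consider all GTI-ZSPT instances in which every set $A_{opt}(s)$ belongs to $\mathcal F$. The price $\rho(\mathcal F)$ is the least $\rho\ge1$ such that, in each of these instances and for each admissible $y$, some admissible symmetric $y'$ satisfies $\operatorname{err}(y')\le\rho\operatorname{err}(y)$. If no such $\rho$ exists, then $\rho(\mathcal F)=\infty$.*

The target $y'$ may have any level of pessimism and may be chosen with full knowledge of the instance.

**Theorem 2.** *Let $B$ be a non-trivial proper subgroup of a finite group $G$, and let $U=\{a:\{a\}\in\mathcal F\}$. Then*

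$$\rho(\mathcal F)=\begin{cases}1&\text{if some action belongs to every member of }\mathcal F,\\ |B|&\text{if }|U|\ge2\text{ and }U\subseteq F\text{ for every }F\in\mathcal F\text{ with }|F|\ge2,\\ \infty&\text{otherwise.}\end{cases}$$

*In the last case, there is an instance where an admissible target has error $0$ and every symmetric target has error at least $1/|\mathcal F|$. The upper bounds in the first two cases also hold for infinite $G$.*

*Proof sketch.* Symmetrizing the target averages the prediction over each $B$-orbit. A unique optimal action that wins at all $n$ points of an orbit also wins on average, so one error can spread to at most $n$ states. Two tied actions can instead take turns winning, and both can lose on average. The construction behind Theorem 1 realizes both effects. The full proof is in Appendix B.3. ∎

With unique optimal actions, a perfectly generalizing target can therefore always be taken symmetric. Three actions already suffice to lose this guarantee, through $\mathcal F=\{\{1\},\{2,3\}\}$.

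Symmetry can be costly without ties as well. Appendix B.3 gives an instance with $k$ actions and unique optimal actions where pessimism in a single training context yields return $(1-1/n)r$, while every symmetric target yields $r/k$.

### 3.3 Continuous rotations of a planar arm

The representation in Theorem 1 is high-dimensional. We next use the group action of the Rotational Reacher of Weltevrede et al. (2025). A state consists of the two link vectors of a planar arm and one constant coordinate. The group $G=SO(2)$ rotates the arm, and the optimal actions depend only on the elbow angle.

Call $\kappa$ *smooth* if $\sum_l\kappa_ll^m<\infty$ for all $m$. This holds for infinitely differentiable activations with polynomially bounded derivatives, such as tanh and GELU.

**Theorem 3.** *Let $\kappa$ be smooth, let $B=C_n$ with $n\ge3$, let $k\ge3$ be odd, and let $\epsilon>0$. There is a one-step instance for this arm in $\mathbb R^5$, with $k$ elbow angles and $k(k+1)$ actions, such that:*

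*(a) for every symmetric target, the test return of the ensemble is at most $(1/k+\epsilon)r$;*

*(b) for some admissible target, the ensemble is optimal at every rotation of the arm.*

*Proof sketch.* We choose the training states so that the Fourier transform diagonalizes the kernel matrix, and we make the second link much shorter than the first. Up to a small error, every Fourier mode available to a symmetric target then depends only on the direction of the first link, which says nothing about the elbow. Two non-symmetric modes recover the directions of both links. The full proof is in Appendix B.4. ∎

## 4 Consequences for data augmentation

We now let the agent learn from transitions. In the instance of Theorem 1, let $\mathcal D_h$ contain one transition $(z,a_z,r)$ for each training state $z$, where $a_z=\pi_{h(b)}(z)$ in context $b$. For $\alpha>0$ and $\chi\in\{0,1\}$, consider the loss

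$$L(q,a)=\frac\chi2(q_a-r)^2+\alpha\Big(\log\sum_{a'}e^{q_{a'}}-q_a\Big).$$

Since episodes have one step, $\chi=1$ gives CQL. The case $\chi=0$ is behavior cloning, which is also the policy extraction step of IQL when its critics fit these data exactly. We train an infinitely wide network with zero initial output:

$$\dot q_t=-\sum_{z\in\mathcal D_s}\Theta(\cdot,z)\,\nabla_qL(q_t(z),a_z),\qquad q_0=0. \tag{2}$$

*Full DA* replaces each transition $(z,a,r)$ by all $(\psi(b)z,a,r)$ with $b\in B$. The *output consistency loss* (cf. Raileanu et al., 2021) with coefficient $\omega$ is $\frac\omega n\sum_{z,b}\|q(z)-q(\psi(b)z)\|^2$.

**Theorem 4.** *Consider the instance of Theorem 1 with any non-constant $h$.*

*(a) Without DA, the greedy policy of (2) is optimal in every testing context, for all $\alpha>0$ and $t>0$.*

*(b) After full DA, every permutation-equivariant learner, including (2), has expected test return $r/k$.*

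*(c) If a single network is distilled on $\hat Q_h$ with the output consistency loss added, its expected test return is $r/k+O(1/\omega)$ as $\omega\to\infty$ with all else fixed.*

*Proof sketch.* The flow (2) counts the same votes as in Theorem 1. Full DA makes the dataset symmetric, and the consistency loss shrinks the non-symmetric part of the target by the factor $1+2\omega$. The full proof is in Appendix B.5. ∎

Every transition added in (b) is a true transition with an optimal action, and no new state is added. DA does harm here by erasing which demonstrations came from the same context.

The *policy* can still be made symmetric at no cost. Given a policy $\pi$, draw $b\in B$ uniformly and act according to $\pi(\cdot\mid\psi(b)s)$. The result is $B$-invariant, and it has the same probability of choosing an optimal action under $\nu$, because $\nu$ is $B$-invariant. The price in Theorem 2 comes from enforcing symmetry before the argmax.

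## 5 Related works

**Symmetry and generalization in RL.** The closest work is that of Weltevrede et al. (2025; 2026), whose setting and question we adopt. Their guarantees build on the equivariance of infinite ensembles (Gerken & Kessel, 2024) and give sufficient conditions for a given target to generalize. We bound the performance of the best symmetric target.

**Harm from enforcing symmetry** is known when the transformations change the labels or leave the data distribution (Wang et al., 2023). Shao et al. (2022) show that DA can have suboptimal PAC sample complexity. Lawrence et al. (2026) prove that it can hurt ridge regression, through a non-symmetric input distribution or by amplifying label noise near the interpolation threshold. Tomàs et al. (2026) find empirically that subgroup-invariant train–test splits prevent feature-learning kernels from generalizing on modular arithmetic. In our examples the training states are fixed, the training and testing distributions are symmetric, and there is no label noise. Only the targets change.

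**Techniques.** Lower bounds from the equivariance of a learning algorithm go back to Ng (2004) and were developed by Li et al. (2021) and Abbe & Boix-Adserà (2022). We use the form of the argument given by Brugiapaglia et al. (2020): a symmetry of both the data and the learner forces equal predictions. What we add is an instance in which making the labels symmetric creates such an obstruction. Vote splitting among equivalent alternatives is a familiar effect in social choice (Tideman, 1987). Theorem 3 combines the Fourier analysis of kernels on cyclic orbits, as in Perin & Deny (2024), with the flat limit of kernel interpolation (Driscoll & Fornberg, 2002).

## 6 Conclusion & limitations

We showed that symmetric pessimism can be incompatible with generalization, even when the environment is exactly symmetric and a simple non-symmetric target transfers perfectly. For infinite ensembles, the best general guarantee is a factor $|B|$ in the error when optimal actions are unique, and Theorem 2 determines exactly which ties remove it.

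These are worst-case results. We ran no experiments, and our examples are compatible with the gains from DA observed in the Rotational Reacher. Our positive results use the infinite-width limit, and Theorems 2 and 3 concern the ensemble. In multi-step problems, Theorem 2 controls the error on the optimal policy's states, which need not control the return. The lower bound of Theorem 1 does not cover learners that use more of the representation than orbit membership, such as $G$-invariant architectures. It remains open how to detect from offline data that a lack of symmetry is useful.

# Supplementary Materials

## A Extended background

### A.1 Kernel interpolation

For distinct unit vectors with non-negative inner products, the entrywise powers of the Gram matrix are positive semidefinite and converge to the identity. By (1), their kernel matrix is therefore positive definite.

Let $V$ be the real span of the functions $\Theta(\cdot,z)$ for $z\in\mathcal D_s$. Each coordinate of $\mathcal Iy$ is the unique element of $V$ that agrees with that coordinate of $y$ on $\mathcal D_s$.

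Subtracting one constant from all entries of $y$ changes every coordinate of $\mathcal Iy$ by the same function, and so leaves the greedy policy unchanged. Any target that is correct on $\mathcal D_s$ can thus be made admissible without affecting its error or its symmetry. We use this shift without further comment in Appendices B.3 and B.4.

The next lemma is a form of the equivariance shown by Gerken & Kessel (2024).

**Lemma 1.** *We have $\mathcal I\bar y(s)=\frac1n\sum_{b\in B}\mathcal Iy(\psi(b)s)$. If $y$ is symmetric, each coordinate of $\mathcal Iy$ is a linear combination of the orbit sums $\sum_b\Theta(\cdot,\psi(b)z)$, $z\in\bar S$.*

*Proof.* Since $\Theta(\psi(b)s,z)=\Theta(s,\psi(b^{-1})z)$, each coordinate of the right-hand side is a combination of orbit sums and lies in $V$. It agrees with $\bar y$ on $\mathcal D_s$, so uniqueness gives both claims. ∎

### A.2 Equivariance of finite networks

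We recall the standard argument (Ng, 2004; Li et al., 2021). Suppose a network reads its input through $s\mapsto Ws$, where $W$ has i.i.d. entries that are independent of the other parameters. Couple a run on $\mathcal D$ started at $W$ with a run on $P\mathcal D$ started at $WP^{-1}$, which has the same distribution. Use corresponding minibatches in the two runs.

All activations then agree, and the first-layer gradients differ by the same column permutation. SGD and Adam commute with that permutation, so the coupling persists by induction.

The argument applies to any loss computed from activations and labels, and to several networks trained together. It requires only that the sampling does not depend on an ordering of the data. Uniform minibatches qualify, as do consistency losses that pair each sampled state with an independent, uniformly random member of its orbit.

## B Proofs

### B.1 The construction for Theorems 1, 2 and 4

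Let $F_1,\dots,F_k$ be non-empty subsets of $A$, with $k\ge2$. We build an instance $\mathcal Z(F_1,\dots,F_k)$ in which $F_i$ is the set of optimal actions of class $i$.

The left and right cosets of a subgroup of a finite group have a common system of representatives (Hall, 1935). Take one for $B\le G$, and remove its element in $B$ to obtain $R$. Then $R\ne\emptyset$ and $R\cap B=\emptyset$. For each $g\notin B$, there are unique $b_+(g),b_-(g)\in B$ with

$$g^{-1}b_+(g)\in R,\qquad b_-(g)^{-1}g\in R .$$

Uniqueness gives $b_\pm(bg)=b\,b_\pm(g)$ for $b\in B$. Hence $b_\pm(g)$ is uniform on $B$ when $g$ is uniform on $G\setminus B$.

**The graph.** The vertices are the tuples

$$v=(g,i,c,\sigma)\in G\times\{1,\dots,k\}\times B\times\{+1,-1\}.$$

We call $g$ the *context*, $i$ the *class*, $\sigma$ the *side* and $(i,c,\sigma)$ the *type* of $v$. Edges join opposite sides, according to the rule

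$$(g,i,c,+1)\sim(g',j,c',-1)\iff\begin{cases}g^{-1}g'\in R&\text{if }i=j,\\ (gc)^{-1}(g'c')\in R&\text{if }i\ne j.\end{cases} \tag{3}$$

Each vertex has $|R|$ neighbors in each of the $kn$ types on the other side, so its degree is $D=kn|R|$. Left multiplication of the context by an element of $G$ preserves (3), and therefore permutes the edge set $E$.

**The instance.** Let $\psi$ be this permutation representation on $\mathbb R^E$. The state $s_v$ is $D^{-1/2}$ times the indicator of the edges at $v$. Thus

$$\langle s_v,s_{v'}\rangle=\begin{cases}1&v=v',\\ 1/D&v\sim v',\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

The states are distinct, so we identify them with the vertices. Let $\bar S$ consist of the $2kn$ states whose context is the identity $e$. In a state of class $i$, action $a$ ends the episode with reward $r\,\mathbb 1[a\in F_i]$. This is a one-step GTI-ZSPT instance with $2kn^2$ training states. Its training orbits are indexed by the types.

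For a testing state $v=(g,i,c,\sigma)$, let $N(v)$ be its set of training neighbors, and put $b_v=b_\sigma(g)$.

**Lemma 2.** *No two training states are adjacent. For a testing state $v$ of class $i$, the set $N(v)$ contains exactly one state from each training orbit on the opposite side. Its $n$ members of class $i$ all have context $b_v$. For each $j\ne i$, its $n$ members of class $j$ have each context in $B$ exactly once.*

*Proof.* For two training states, the group elements tested in (3) lie in $B$, which is disjoint from $R$. Now fix a type $(j,c',-\sigma)$ and solve (3) for a context in $B$. The unique solution is $b_\sigma(g)$ if $j=i$, and $b_\sigma(gc)\,c'^{-1}$ if $j\ne i$. The latter runs through $B$ as $c'$ does. ∎

**Lemma 3.** *Let $v,v'$ be testing states on the same side. There is a coordinate permutation $P$ with $Ps_v=s_{v'}$ that maps every training orbit to itself. Consequently, on symmetric data, a permutation-equivariant learner has the same action distribution at $v$ and $v'$.*

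*Proof.* Define a permutation $\tau$ of the training states as follows. In each orbit on the opposite side, swap the neighbor of $v$ with the neighbor of $v'$ if they differ. Fix all other states. By Lemma 2, $\tau$ is well defined, preserves the orbits, and maps $N(v)$ onto $N(v')$.

Let $E_z$ be the set of edges at a training state $z$. These sets are disjoint and have size $D$. Choose a bijection $E_z\to E_{\tau(z)}$ for each $z$, requiring it to send $\{z,v\}$ to $\{\tau(z),v'\}$ if $z\in N(v)$. Among the edges that touch no training state, $D-kn$ are incident to $v$, and equally many to $v'$. Permute those edges so that the first set is mapped onto the second.

Together these maps form a permutation $P$ of $E$ with $Ps_z=s_{\tau(z)}$ and $Ps_v=s_{v'}$. A symmetric dataset satisfies $P\mathcal D=\mathcal D$, including its partition into orbits. Hence

$$\mathcal L(\mathcal D)(\cdot\mid s_{v'})=\mathcal L(P\mathcal D)(\cdot\mid Ps_v)=\mathcal L(\mathcal D)(\cdot\mid s_v).\qquad∎$$

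**Lemma 4.** *There are constants $\Delta>0$ and $\beta\ge0$ such that, for every target $y$ and testing state $v$,*

$$\mathcal Iy(v)=\Delta\sum_{z\in N(v)}y(z)+\beta\sum_{z\in\mathcal D_s}y(z). \tag{5}$$

*Proof.* By (4) and Lemma 2,

$$\Theta(\mathcal D_s,\mathcal D_s)=(\kappa(1)-\kappa_0)I+\kappa_0\mathbf 1\mathbf 1^\top,\qquad \Theta(\mathcal D_s,v)=(\kappa(1/D)-\kappa_0)\mathbf 1_{N(v)}+\kappa_0\mathbf 1 .$$

Direct multiplication shows that this matrix maps $\Delta\mathbf 1_{N(v)}+\beta\mathbf 1$ to this vector when

$$\Delta=\frac{\kappa(1/D)-\kappa_0}{\kappa(1)-\kappa_0},\qquad \beta=\frac{\kappa_0(1-kn\Delta)}{\kappa(1)-\kappa_0+2kn^2\kappa_0}.$$

The function $\kappa$ is strictly increasing and convex on $[0,1]$. Hence $0<\Delta\le1/D\le1/(kn)$, and so $\beta\ge0$. ∎

### B.2 Proof of Theorem 1

Take $A=\{1,\dots,k\}\times\{+1,-1\}$ and $F_i=\{(i,+1),(i,-1)\}$. Define the experts by

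$$\pi_\pm(g,i,c,\sigma)=(i,\pm\sigma).$$

They are optimal and $G$-invariant, and they disagree at every state. Under $\hat Q_h$, the demonstrated action has value $r$, the other optimal action has value $r-\eta$, and all remaining actions have value $-\eta$. This gives the claims about admissibility, $\eta_{max}$, $\delta_Q$ and symmetry.

**(a)** By Lemma 3, the learner uses one action distribution $p_\sigma$ at all testing states on side $\sigma$. The class is uniform and independent of the side, and the sets $F_i$ partition $A$. The expected return is therefore

$$\frac12\sum_\sigma\frac1k\sum_i r\,p_\sigma(F_i)=\frac rk .$$

**(b)** Write $\hat Q_h(z)=Q^*(z)-\eta\mathbf 1+\eta e_{a_z}$, where $a_z$ is the demonstrated action. For fixed $b$, $i$ and $c$, the two sides demonstrate the two actions of $F_i$ once each. Thus

$$\sum_{z\in\mathcal D_s}e_{a_z}=n^2\mathbf 1. \tag{6}$$

Both $N(v)$ and $\mathcal D_s$ contain equally many states of each class, so the sum of $Q^*$ over either set is a multiple of $\mathbf 1$. By (5), for some scalar $C$,

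$$\mathcal I\hat Q_h(v)=C\mathbf 1+\eta\Delta\operatorname{votes}(v),\qquad \operatorname{votes}(v)=\sum_{z\in N(v)}e_{a_z}. \tag{7}$$

Let $v$ have class $i$ and side $\sigma$. By Lemma 2, the optimal action $(i,-\sigma h(b_v))$ receives $n$ votes. A suboptimal action $(j,l)$ receives $|\{b\in B:-\sigma h(b)=l\}|$ votes, which is at most $n-1$ when $h$ is not constant. So the ensemble is correct at $v$, with margin at least $\eta\Delta$.

For a single network, let $\varsigma^2$ be the largest variance of $\zeta(v,a)$ over the testing states and actions. It depends on neither $r$ nor $\eta$. There are at most $4k^2n|G|$ such pairs. By the Gaussian tail bound and a union bound, all of them satisfy $|\zeta(v,a)|<\eta\Delta/2$ with probability at least $1-\epsilon$ when

$$\eta\ge\eta_0(\epsilon)=\frac{\varsigma}{\Delta}\sqrt{8\ln\frac{8k^2n|G|}{\epsilon}} .$$

On this event the network is correct at every testing state. ∎

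### B.3 Proof of Theorem 2

**Upper bounds.** Consider any instance of Definition 1, and let $\varphi=\sum_{z\in\mathcal D_s}\Theta(\cdot,z)$. This function is $B$-invariant and satisfies $\mathcal I\varphi=\varphi$. It is at least $\kappa_0>0$ at all training and testing states.

If an action $a$ belongs to every member of $\mathcal F$, then the symmetric target $\varphi\,e_a$ gives a correct prediction at all these states. Hence $\rho=1$.

In the second case, let $y$ be admissible and put $y'=\bar y-\Lambda\varphi\,\mathbf 1_{A\setminus U}$. This target is symmetric, and

$$\mathcal Iy'=\mathcal I\bar y-\Lambda\varphi\,\mathbf 1_{A\setminus U}.$$

Since $\mathcal I\bar y$ is bounded, for large $\Lambda$ all maximizers of $\mathcal Iy'$ lie in $U$. Then $\mathcal Iy'$ is correct wherever $|A_{opt}(s)|\ge2$.

Now suppose that $A_{opt}(s)=\{a\}$ and that $\mathcal Iy$ is correct at $\psi(b)s$ for all $b\in B$. At each of these states, $a$ is the unique maximizer. By Lemma 1 it is also the unique maximizer of $\mathcal I\bar y(s)$, and hence of $\mathcal Iy'(s)$, because $a\in U$.

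It follows that $y'$ is correct on $\mathcal D_s$, and that $\mathcal Iy'$ can be wrong at $s$ only if $\mathcal Iy$ is wrong at some $\psi(b)s$. The invariance of $\nu$ and a union bound give $\operatorname{err}(y')\le n\operatorname{err}(y)$.

**Symmetric targets in the construction.** Consider $\mathcal Z(F_1,\dots,F_k)$ with $\bigcap_iF_i=\emptyset$. If $y'$ is symmetric, then (5) and Lemma 2 show that $\mathcal Iy'$ is constant over the testing states of each side. One vector cannot be correct for all $k$ classes, so

$$\operatorname{err}(y')\ge1/k\qquad\text{for every symmetric }y'. \tag{8}$$

**Non-symmetric targets in the construction.** Let $y(b,i,c,\sigma)=Y_i(b)$, and write $\bar Y_i=\frac1n\sum_bY_i(b)$. For a testing state $v$ of class $i$, (5) and Lemma 2 give

$$\mathcal Iy(v)=n\Delta\big(Y_i(b_v)-\bar Y_i\big)+\mu\sum_j\bar Y_j,\qquad \mu=n\Delta+2n^2\beta>0. \tag{9}$$

We use the function $w(b)=1/n-\mathbb 1[b=e]$. It sums to zero and satisfies $|w|\ge1/n$ and $1+w>0$.

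**The factor $n$ is attained.** In the second case, pick distinct $a_1,a_2\in U$ and take $k=2$ and $F_i=\{a_i\}$. For $0<\delta<\Delta/\mu$, set

$$Y_1(b)=(1+\delta)e_{a_1},\qquad Y_2(b)=(1+w(b))e_{a_2}.$$

This target is correct on $\mathcal D_s$. By (9), the predicted value of $a_1$ is $\mu(1+\delta)$ and that of $a_2$ is $\mu+\mathbb 1[i=2]\,n\Delta w(b_v)$. All other values are zero. The prediction is therefore wrong exactly when $i=2$ and $b_v=e$, and $\operatorname{err}(y)=1/(2n)$. Together with (8), this gives $\rho\ge n$.

**The price is infinite otherwise.** In the third case, $\mathcal F$ has a subfamily $F_1,\dots,F_k$ with empty intersection and at most one singleton. If $|U|\le1$, take $\mathcal F$ itself. If $|U|\ge2$, then some $F$ with $|F|\ge2$ misses some $a\in U$, and we take $\{a\}$ and $F$.

For a singleton $F_i=\{a\}$, set $Y_i(b)=e_a$. For every other class, pick distinct $a_i,a_i'\in F_i$ and set

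$$Y_i(b)=\Lambda w(b)(e_{a_i}-e_{a_i'}),\qquad \Lambda>\mu/\Delta .$$

This target is correct on $\mathcal D_s$. The sum $\sum_j\bar Y_j$ equals $e_a$ if there is a singleton, and $0$ otherwise. In the singleton class, (9) equals $\mu e_a$, which is correct. In any other class, one of $a_i,a_i'$ has value at least $\Delta\Lambda>\mu$, while every action outside $F_i$ has value at most $\mu$. Thus $\operatorname{err}(y)=0$, and (8) completes the proof. ∎

**An example without ties.** Take $A=\{1,\dots,k\}$, $F_i=\{i\}$ and $Y_i(b)=(r-\eta\,\mathbb 1[b=e])e_i$ with $0<\eta<r$. This admissible target equals $Q^*$ outside one training context. By (9), the prediction is a multiple of $\mathbf 1$ plus $n\Delta\eta\,w(b_v)e_i$, so the return is $(1-1/n)r$. The proof of Theorem 1(a) applies unchanged and gives $r/k$ for every symmetric target.

### B.4 Proof of Theorem 3

**The instance.** Write $k=2\ell+1$, $M=\ell n$ and $N=kn=2M+n$. Let $0<\lambda<1/4$ and $\lambda'=\lambda^M$. We will take $\lambda$ small, and all implicit constants are independent of it. An arm whose links have directions $\theta,\theta'$ has the state

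$$s(\theta,\theta')=\big(\sqrt\lambda\,e^{\mathrm i\theta},\ \sqrt{\lambda'}\,e^{\mathrm i\theta'},\ \sqrt{1-\lambda-\lambda'}\big)\in\mathbb C^2\times\mathbb R\cong\mathbb R^5 .$$

These are unit vectors with non-negative inner products. A rotation adds the same angle to $\theta$ and $\theta'$. A state has class $j\in\mathbb Z_k$ if $\theta'-\theta\equiv2\pi j/k$. The action set is $\mathbb Z_k\times\mathbb Z_{k+1}$, and action $(j,l)$ is rewarded exactly in class $j$.

The training states are

$$z_m=s\big(\phi_m,(M+1)\phi_m\big),\qquad \phi_m=2\pi m/N,\qquad m\in\mathbb Z_N .$$

The class of $z_m$ is $\ell m\bmod k$. Since $\gcd(\ell,k)=1$, the set $\bar S=\{z_0,\dots,z_{k-1}\}$ contains one state of each class. Rotation by $2\pi/n$ maps $z_m$ to $z_{m+k}$, so $\mathcal D_s=\psi(B)\bar S$, and the orbits are the residue classes of $m$ modulo $k$. At test time, $\theta$ and the class are independent and uniform.

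**Fourier expansion.** We have

$$\langle s(\theta,\theta'),s(\phi,\phi')\rangle=1-\lambda-\lambda'+\lambda\cos(\theta-\phi)+\lambda'\cos(\theta'-\phi').$$

This is the characteristic function of one step of a random walk $(X_l)$ on $\mathbb Z^2$ started at the origin. The walk takes each step $(\pm1,0)$ with probability $\lambda/2$, takes each step $(0,\pm1)$ with probability $\lambda'/2$, and otherwise stays put. By (1),

$$\Theta\big(s(\theta,\theta'),s(\phi,\phi')\big)=\sum_{p,q\in\mathbb Z}K_{p,q}\,e^{\mathrm ip(\theta-\phi)+\mathrm iq(\theta'-\phi')},\qquad K_{p,q}=\sum_l\kappa_l\Pr[X_l=(p,q)]\ge0 .$$

For fixed integers $p,q$ and fixed integers $p_0,q_0\ge0$,

$$K_{p,q}=\Omega\big(\lambda^{|p|}\lambda'^{|q|}\big),\qquad \sum_{|p|\ge p_0,\ |q|\ge q_0}K_{p,q}=O\big(\lambda^{p_0}\lambda'^{q_0}\big). \tag{10}$$

For the first bound, fix $l\ge|p|+|q|$ with $\kappa_l>0$, and keep one path that makes exactly $|p|+|q|$ moves. For the second, the walk must make at least $p_0$ horizontal and $q_0$ vertical moves. Within $l$ steps this has probability at most $(l\lambda)^{p_0}(l\lambda')^{q_0}$, and smoothness lets us sum over $l$.

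Call the pairs $(p,0)$ with $|p|\le M$ and the pairs $(0,\pm1)$ *leading*. By (10), each leading pair has weight $\Omega(\lambda^M)$. All other pairs together have weight

$$O(\lambda^{M+1}+\lambda\lambda'+\lambda'^2)=O(\lambda^{M+1}).$$

For an integer $f$, the real and imaginary parts of

$$\frac1N\sum_me^{\mathrm if\phi_m}\,\Theta\big(s(\theta,\theta'),z_m\big)=\sum_{p+(M+1)q\,\equiv\,f\ (\mathrm{mod}\ N)}K_{p,q}\,e^{\mathrm ip\theta+\mathrm iq\theta'} \tag{11}$$

belong to $V$. On the leading pairs, $p+(M+1)q$ takes each value from $-M-1$ to $M+1$ once. These values are distinct modulo $N$, because $n\ge3$ gives $N\ge2M+3$. So for $|f|\le M+1$, the sum (11) contains exactly one leading pair. Divide (11) by the weight of that pair and call the result $\Phi_f$. Uniformly in $\theta$ and $\theta'$,

$$\Phi_f=e^{\mathrm if\theta}+O(\lambda)\quad(|f|\le M),\qquad \Phi_{M+1}=e^{\mathrm i\theta'}+O(\lambda). \tag{12}$$

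**(a)** The functions $m\mapsto e^{\mathrm if\phi_m}$ with $f\in\{0,\pm n,\dots,\pm M\}$ form a basis of the functions of $m\bmod k$. The orbit sums therefore have the same real span as the $k$ entries of

$$u_\lambda=(\Phi_0,\ \operatorname{Re}\Phi_n,\ \operatorname{Im}\Phi_n,\ \dots,\ \operatorname{Re}\Phi_M,\ \operatorname{Im}\Phi_M).$$

By Lemma 1, every symmetric target satisfies $\mathcal Iy(s,a)=\langle x_a,u_\lambda(s)\rangle$ for some vectors $x_a\in\mathbb R^k$. By (12), there is a constant $C$ with $\|u_\lambda(s(\theta,\theta'))-u(\theta)\|\le C\lambda$, where

$$u(\theta)=(1,\ \cos n\theta,\ \sin n\theta,\ \dots,\ \cos M\theta,\ \sin M\theta).$$

Let $\Gamma(\delta)=\sup_{\|x\|=1}\Pr_\theta[\,|\langle x,u(\theta)\rangle|\le\delta\,]$. We claim that $\Gamma(\delta)\to0$ as $\delta\to0$. Otherwise, a convergent subsequence of unit vectors would have a limit $x$ for which $\langle x,u(\theta)\rangle=0$ on a set of positive measure. This is impossible for a non-zero trigonometric polynomial.

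Fix actions $a,a'$. If $x_a=x_{a'}$, their predicted values are always tied. Otherwise, let $x$ be the normalized difference. Whenever $|\langle x,u(\theta)\rangle|>C\lambda$, the order of the two predicted values does not depend on $\theta'$.

Outside a set of angles $\theta$ of probability at most $|A|^2\Gamma(C\lambda)$, the greedy policy is therefore the same in all $k$ classes. At those angles its reward, averaged over the classes, is $r/k$. So the test return is at most

$$\big(1/k+|A|^2\Gamma(C\lambda)\big)r .$$

This bound does not depend on the target, and it is at most $(1/k+\epsilon)r$ for small $\lambda$.

**(b)** For each action $(j,l)$, define

$$H_{j,l}=\operatorname{Re}\Big[e^{-2\pi\mathrm il/(k+1)}\big(\Phi_1+e^{-2\pi\mathrm ij/k}\Phi_{M+1}\big)\Big]\in V .$$

Let $y$ be the restriction of $H$ to $\mathcal D_s$, so that $\mathcal Iy=H$. At a state of class $j'$, (12) gives

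$$H_{j,l}=\operatorname{Re}\Big[e^{\mathrm i(\theta-2\pi l/(k+1))}\big(1+e^{2\pi\mathrm i(j'-j)/k}\big)\Big]+O(\lambda).$$

For $j=j'$, the maximum over $l$ is at least $2\cos\frac\pi{k+1}-O(\lambda)$. For $j\ne j'$, every value is at most $2\cos\frac\pi k+O(\lambda)$. For small $\lambda$, the first quantity is strictly larger. Hence $H$ is correct at every rotation of every class, including the training states. ∎

### B.5 Proof of Theorem 4

**(a)** Write $q_t=\sum_z\Theta(\cdot,z)\,c_t(z)$, where $c_0=0$ and $\dot c_t(z)=-\nabla_qL(q_t(z),a_z)$. This system is globally Lipschitz, so it has a unique solution for all $t\ge0$.

Consider coefficients of the form $c(z)=u\,e_{a_z}+u'\mathbf 1$, with scalars $u,u'$ that do not depend on $z$. Let $m=u+2ku'$ be the sum of the entries of $c(z)$. By (4) and (6), at a training state,

$$q(z)=(\kappa(1)-\kappa_0)\,c(z)+\kappa_0n^2m\,\mathbf 1 .$$

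So $q(z)$ has the same form as $c(z)$, and so does the gradient of the loss. The flow therefore stays in this two-dimensional space.

The value of the demonstrated action is $C_1u+C_2m$, where

$$C_1=(\kappa(1)-\kappa_0)\Big(1-\frac1{2k}\Big)>0,\qquad C_2=\frac{\kappa(1)-\kappa_0}{2k}+\kappa_0n^2>0 .$$

Let $p$ be the softmax probability of that action, and $p'$ the probability of each other action. Then

$$\dot m=\chi(r-C_1u-C_2m),\qquad \dot u=\dot m+\alpha(1-p+p').$$

Since $1-p+p'>0$ and both variables start at zero, we have $u\ge m$ at all times. Hence $\dot u>-\chi(C_1+C_2)u$. So $e^{\chi(C_1+C_2)t}u_t$ is strictly increasing, and $u_t>0$ for all $t>0$.

At a testing state $v$, (4) and (6) show that $q_t(v)$ is a multiple of $\mathbf 1$ plus

$$(\kappa(1/D)-\kappa_0)\,u_t\operatorname{votes}(v).$$

The count that follows (7) shows that this is correct at $v$.

**(b)** After full DA, each training state carries the multiset of all action–reward pairs observed in its orbit. The dataset is symmetric, so Theorem 1(a) applies.

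**(c)** Put $y=\hat Q_h$. The consistency loss equals $2\omega\sum_z\|q(z)-\bar q(z)\|^2$. Adding $\sum_z\|q(z)-y(z)\|^2$ gives a strictly convex quadratic in the training outputs. Symmetrization is an orthogonal projection, so the minimizer is

$$y_\omega=\bar y+\frac{y-\bar y}{1+2\omega}.$$

Kernel gradient flow drives the training outputs to $y_\omega$ and keeps each coordinate of $q_t-q_0$ in $V$. Its limit is thus $\mathcal Iy_\omega+\zeta$.

At a testing state $v$, the Gaussian $\zeta(v)$ is non-degenerate, because the initial covariance is positive definite on $\mathcal D_s\cup\{v\}$. The Gaussians $\mathcal Iy_\omega(v)+\zeta(v)$ and $\mathcal I\bar y(v)+\zeta(v)$ have the same covariance, and their means differ by $O(1/\omega)$. Their total variation distance is therefore $O(1/\omega)$. The second is the output of a network distilled on the symmetric target $\bar y$, whose expected test return is $r/k$ by Theorem 1(a). ∎
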